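# How Many Bits Does GSNR Cost? The Upload Complexity of Wasserstein Gradient Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGSNR assigns local updates and contribution scores by comparing Gaussian models of the local and global gradients in Wasserstein distance. The comparison involves $d\times d$ covariance matrices, but only their diagonals are uploaded. We ask how much must be uploaded to carry it out accurately. For any fixed number $K\ge2$ of participants, estimating the prescribed number of local updates to accuracy $\varepsilon$ takes $d^{2-\Theta(\sqrt\varepsilon)}$ bits. We then study the gradient signal to noise ratio (GSNR) against a reference held by the server. Estimating the noise fraction $1/(1+\mathrm{GSNR}^2)$ within any factor above 2 takes $O(\log d)$ bits, every factor below 2 requires $\Omega(d)$ bits, and a factor $1+\varepsilon$ takes $d^{2-\Theta(\varepsilon)}$ bits. The same bounds hold for the squared Wasserstein distance between normalized Gaussians. The upper bounds need no assumption on rank or condition number, and the lower bounds allow arbitrary nonlinear encoders.

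## 1 Introduction

In federated learning, participants with different data train a common model by local gradient steps. The paper *FedGSNR: Accelerating Federated Learning on Non-IID Data via Maximum Gradient Signal to Noise Ratio* chooses each participant's number of steps to bring its update distribution closest to the global one. The remaining distance determines the participant's GSNR.

Both quantities depend on $\operatorname{tr}((\Sigma_l\Sigma_g)^{1/2})$, where $\Sigma_l$ and $\Sigma_g$ are the local and global gradient covariances. FedGSNR replaces these matrices by their diagonals, which can make participants with orthogonal gradients look identical. Uploading the full matrices costs order $d^2$ numbers. How many bits does the server actually need?

The trace above is a nuclear norm, and linear sketches of a general nuclear norm need $d^{2-o(1)}$ measurements at every fixed accuracy (Yang, 2026). We nevertheless save a polynomial factor for all covariances. Each participant first applies nonlinear functions to its own matrix, at many scales. Two integral formulas then express the target through bounded-degree polynomials in the transformed matrices.

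Our contributions are the following.

- In the setting of FedGSNR, where nobody holds $\Sigma_g$, the number of local updates costs $d^{2-\Theta(\sqrt\varepsilon)}$ bits (Theorem 3.3). The square root arises because each participant is part of the mixture to which it is compared.
- Relative estimates of the noise fraction can require $\Omega(d^2)$ bits in that setting. If the server holds the reference, their cost is $d^{2-\Theta(\varepsilon)}$ (Proposition 4.1 and Theorem 4.4).
- In the latter model, factor 2 is a sharp threshold. The Frobenius surrogate written down in FedGSNR attains it, and no encoding with $o(d)$ bits improves on it.

**Related Work.** The closest results concern matrix norms. Li & Woodruff (2016) prove nearly linear bit lower bounds through one-way communication. Yang (2026) proves nearly quadratic bounds for linear sketches and turnstile streams, using spectra with matching moments. We also match moments, but must handle arbitrary encoders, as our own protocols are nonlinear. Cahill, Iverson & Mixon (2024) show that distortion $\sqrt2$ is optimal for Hilbert embeddings of $\mathbb R^d/\{\pm1\}$, the space of rank-one covariances. That result does not bound communication. We know of no earlier determination of the costs studied here. Appendix A credits further tools.

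## 2 Preliminary

### 2.1 Local Updates and GSNR

Participant $k\in\{1,\dots,K\}$ has weight $p_k>0$, gradient mean $\mu_k\in\mathbb R^d$ and covariance $\Sigma_k\succeq0$. The weights sum to one, and we absorb the batch size into the covariances. The global statistics are
$$\mu_g=\sum_kp_k\mu_k,\qquad \Sigma_g=\sum_kp_k\Sigma_k+C,$$
where $C$ is $\sum_kp_k(\mu_k-\mu_g)(\mu_k-\mu_g)^T$ divided by the batch size.

Write $\|\cdot\|_1$ for the nuclear norm and $F(A,B)=\|A^{1/2}B^{1/2}\|_1$. For a participant $l$, put
$$L=\|\mu_g\|^2+\operatorname{tr}\Sigma_g,\qquad N=\|\mu_l\|^2+\operatorname{tr}\Sigma_l,\qquad M=\mu_l^T\mu_g+F(\Sigma_l,\Sigma_g).$$
Assume $L,N>0$. The number of local updates per global step, the GSNR and the noise fraction are
$$n^{\rm opt}=\frac{M_+}{N},\qquad r=\frac{M_+}{\sqrt{LN-M_+^2}},\qquad \xi=\frac1{1+r^2}.$$
By Theorem 3.7 of FedGSNR, $L\xi$ is the least squared Wasserstein distance from $\mathcal N(\mu_g,\Sigma_g)$ to $\mathcal N(n\mu_l,n^2\Sigma_l)$ over real $n\ge0$. It is attained at $n^{\rm opt}$.

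### 2.2 Wasserstein Distance

The squared distance between $\mathcal N(\mu,A)$ and $\mathcal N(\mu',B)$ is $\|\mu-\mu'\|^2+W^2(A,B)$, where (Bhatia, Jain & Lim, 2019)
$$W^2(A,B)=\operatorname{tr}(A+B)-2F(A,B)=\min_{O\in O(d)}\|A^{1/2}-OB^{1/2}\|_F^2.$$
The inequality $\||X|-|Y|\|_F\le\sqrt2\|X-Y\|_F$ of Araki & Yamagami (1981) gives
$$W^2(A,B)\le\|A^{1/2}-B^{1/2}\|_F^2\le2W^2(A,B).\tag{1}$$
Equation (4) and Definition 4.1 of FedGSNR use the middle expression, which is exact for commuting matrices. We call it the *Frobenius surrogate*. Our target is the true distance, as in their Theorem 3.7.

### 2.3 Upload Model

Each participant sends one message, an arbitrary measurable function of its statistics and public coins. The server must succeed with probability at least $2/3$ on every input. The cost is the length of the longest message. All parameters except $d$ are fixed as $d\to\infty$, and $\tilde O$ hides powers of $\log d$.

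## 3 Estimate the Optimal Local Updates

An *$\varepsilon$-estimate* of $n^{\rm opt}$ has error at most $\varepsilon L/N$. To fix a numerical range, this section assumes that $L$ and each $\|\mu_k\|^2+\operatorname{tr}\Sigma_k$ lie in $[1/d,d]$. Individual eigenvalues are unrestricted.

We begin with an estimator for products of contractions, that is, matrices of operator norm at most one. All proofs are in Appendices B and C.

**Lemma 3.1.** *Let $2\le j\le t$. Let $X_1,\dots,X_j,Q$ be $d\times d$ contractions, with $Q$ known and $\|X_i\|_F^2\le f$. From $\lceil d^{2-2/t}\rceil$ public random linear measurements of each $X_i$, one can form an unbiased estimate of $\operatorname{tr}(QX_1\cdots QX_j)$ with second moment $O_t(f^2)$.*

Put $A=p_l\Sigma_l$ and write $\Sigma_g=A+\sum_{k=1}^KB_k$, with $B_k=p_k\Sigma_k$ for $k\ne l$ and $B_l=C$. For $s,\theta>0$, define by spectral calculus
$$R_s=A(A^2+s^2I)^{-1},\qquad B^\theta=\sum_k\min(B_k,\theta),\qquad E^\theta=\sum_k\mathbf 1[B_k>\theta].$$
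Once the means are uploaded, each summand is known to some party. Set $X=R_s^{1/2}B^\theta R_s^{1/2}$ and $Y=R_s^{1/2}E^\theta R_s^{1/2}$.

**Lemma 3.2.** *With $g(s,\theta)=\operatorname{tr}((I+X)^{-1}Y)$,*
$$F(A,\Sigma_g)=\operatorname{tr}A+\frac1\pi\iint g\,ds\,d\theta,\qquad 0\le g\le\frac{\operatorname{tr}E^\theta}{\theta}.$$
*For each $t\ge2$ there are polynomials $\varphi_{s,\theta}$ of degree at most $t-1$, independent of the inputs, such that $\tilde g=\operatorname{tr}(\varphi_{s,\theta}(X)Y)$ satisfies*
$$\frac1\pi\iint|\tilde g-g|\,ds\,d\theta\le\frac{KL}{2\pi(t^2-1)}.$$

The protocol samples pairs $(s,\theta)$, estimates $\tilde g$ by Lemma 3.1, and averages.

**Theorem 3.3.** *Fix $K\ge2$ and the weights.*

1. *If $t\ge2$ and $\varepsilon>K/(2\pi\sqrt{p_l}\,(t^2-1))$, then $\tilde O(d^{2-1/t})$ bits suffice for an $\varepsilon$-estimate of $n^{\rm opt}$.*
2. *There are $c,t_0>0$, depending only on $p_l$, such that for integers $t\ge t_0$ and $\varepsilon\le c/t^2$, participant $l$ must upload $\Omega(d^{2-2/(t+1)})$ bits. This holds even if $L=N$ and the server knows all other participants' statistics.*

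*Hence, for all sufficiently small fixed $\varepsilon$, the cost is $d^{2-\Theta(\sqrt\varepsilon)}$.*

**Remark 3.4.** No replacement for the diagonal that uses $\tilde O(d)$ bits can therefore be accurate in general. For an explicit failure of the diagonal, take zero means, $\Sigma_l=\begin{pmatrix}1&1\\1&1\end{pmatrix}$, and $\Sigma_k=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ for $k\neq l$. The diagonals give $n^{\rm opt}=1$ and $r=\infty$. The true values are $\sqrt{p_l}$ and $\sqrt{p_l/(1-p_l)}$.

## 4 Estimate GSNR with Relative Error

An additive estimate cannot rank participants whose GSNR is large. We therefore define a *factor-$\alpha$ estimate* of $\xi$ by $\xi\le\hat\xi\le\alpha\xi+d^{-10}$. The last term allows for finite precision.

**Proposition 4.1.** *With three equally weighted participants, a factor-$\alpha$ estimate of $\xi$ requires $\Omega(d^2)$ bits for every constant $\alpha$.*

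The obstruction is cancellation between the other participants' covariances. For the rest of this section, the server holds an arbitrary reference $(\mu_g,\Sigma_g)$, obtained for example from validation data.

Let $A,B\succeq0$. Let $P_s$ and $Q_s$ be the orthogonal projections in $\mathbb R^{2d}$ onto the graphs of $A/s$ and $B/s$. The nonzero eigenvalues of
$$S_s=Q_s(Q_s-P_s)Q_s$$
are the nonzero squared sines of the principal angles between these graphs. For functions with $\varphi(0)=0$, write
$$\mathcal I(\varphi)=\frac1\pi\int_0^\infty\operatorname{tr}\varphi(S_s)\,ds,\qquad \ell_z(w)=-\log(1-zw).$$

**Lemma 4.2.** *For all $A,B\succeq0$ and $0\le y\le1$,*
$$\mathcal I(\ell_1)=W^2(A,B),\qquad \mathcal I(\ell_{1-y^2})\ge(1-y)W^2(A,B).$$

The identity reduces arbitrary covariances to projections. The inequality bounds the contribution of nearly right angles, where $\ell_1$ is singular, by a small fraction of $W^2$ itself. This makes relative error possible.

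**Lemma 4.3.** *For each $t\ge2$ there is a polynomial $\varphi$ of degree $t$, with $\varphi(0)=0$, such that $\frac{t-1}{t+1}W^2\le\mathcal I(\varphi)\le W^2$ for all $A,B\succeq0$. For $t=2$, the constant can be improved to $3/5$.*

**Theorem 4.4.** *There is an absolute constant $b>0$ for which the cost of a factor-$\alpha$ estimate of $\xi$, against a reference held by the server, obeys the following bounds.*

| Factor | Upload in bits |
|---|---|
| $\alpha>2$ | $O(\log d)$ |
| $\alpha<2$ | $\Omega(d)$ |
| $\alpha>5/3$ | $\tilde O(d)$ |
| $\alpha>(t+1)/(t-1)$, integer $t\ge2$ | $\tilde O(d^{2-2/t})$ |
| $\alpha<1+2b/t$, integer $t\ge1$ | $\Omega(d^{2-2/(t+1)})$ |

*In particular, factor $1+\varepsilon$ costs $d^{2-\Theta(\varepsilon)}$ for small fixed $\varepsilon$. The same bounds hold for the squared Wasserstein distance between Gaussians of unit second moment.*

## 5 Hard Instances

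Both theorems take their lower bounds from pairs of projections. For rank-$n$ projections $P,Q$ on $\mathbb R^{2n}$, let $w_1,\dots,w_n$ be the squared sines of their principal angles.

**Lemma 5.1.** *Fix an integer $t\ge1$, a number $\eta>0$ and a continuous $h$ on $[0,1]$. Let $\nu_0,\nu_1$ be probability measures on $[0,1]$ with the same first $t$ moments. A participant holds $P$ and the server holds $Q$. Determining $a\in\{0,1\}$ under the promise*
$$\Big|\frac1n\sum_ih(w_i)-\int h\,d\nu_a\Big|\le\eta$$
*requires $\Omega(n^{2-2/(t+1)})$ bits.*

Approximating $|x|$ in degree $2t$ leaves error of order $1/t$, which gives the exponent in Theorem 4.4. In Theorem 3.3, the participant's presence in the mixture smooths this singularity. It reappears when part of the participant's covariance is scaled down by $t^2$. That scaling reduces the gap to order $1/t^2$.

## 6 Conclusion

The statistics behind FedGSNR admit polynomial compression for all covariances, but the saving in the exponent vanishes as the accuracy improves. We determined its order in two models and located the factor at which logarithmic uploads cease to suffice. The constants in the exponents and the dependence on $K$ remain open. Our lower bounds concern one round and covariances of rank $\Theta(d)$. Small empirical batches give low-rank matrices, which are cheaper to send.

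## A Related Work

**Trace estimation.** Lemma 3.1 is a variant of the cycle estimators of Li, Nguyễn & Woodruff (2014). Chebyshev approximation of an inverse is standard. So is the integral (2) below, which Patel (2026) applies to trace distance.

**Group products.** Lemma 5.1 passes through interleaved products, studied for finite groups by Gowers & Viola (2018) and in a unitary version by Arunachalam, Girish & Lifshitz (2023). They play the role of hidden hypermatching in Verbin & Yu (2011). Obtaining hypercontractivity on a compact group by coupling it to Gaussian matrices is an idea of Ellis et al. (2024).

## B Proofs of Lemmas and Theorems

We repeatedly use
$$\frac1\pi\int_0^\infty\log(1+\lambda^2/s^2)\,ds=|\lambda|.\tag{2}$$
All uploaded measurements below are polynomially bounded in $d$. The trace estimates are bounded-degree polynomials in them, with polynomially bounded coefficients. Thus $O(\log d)$ bits per number make the rounding error smaller than any prescribed inverse power of $d$.

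### B.1 Proof of Lemma 3.1

Let $k=\lceil d^{2-2/t}\rceil$. We may assume $f\le d$. For independent uniform sign matrices $G_{ia}$, put
$$\hat X_i=\frac1k\sum_{a=1}^k\langle G_{ia},X_i\rangle G_{ia}=X_i+\mathcal E_i.$$
The errors are independent and centered. Cauchy–Schwarz and $\mathbb E\langle G,Z\rangle^4\le3\|Z\|_F^4$ give $\mathbb E\langle\mathcal E_i,Z\rangle^2\le(3f/k)\|Z\|_F^2$.

Expand the unbiased estimate $\operatorname{tr}(Q\hat X_1\cdots Q\hat X_j)$. The term without errors has absolute value at most $f$. A term with $u\geq 1$ errors has the form $\operatorname{tr}(\mathcal E_{i_1}Z_1\cdots\mathcal E_{i_u}Z_u)$ with contractions $Z_a$. Its second moment is at most $(3f/k)^u\prod_a\|Z_a\|_F^2$.

For $u=1$, the matrix $Z_1$ contains some $X_i$, so this is at most $3f^2$. For $2\le u\le t$, it is at most $3^uf^2d^{2u-2}/k^u\le3^uf^2$. ∎

### B.2 Proof of Lemma 3.2

Let $B=\sum_kB_k$. Since $F(A,A+B)=\operatorname{tr}(A^2+A^{1/2}BA^{1/2})^{1/2}$, equation (2) gives
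$$F(A,A+B)=\operatorname{tr}A+\frac1\pi\int_0^\infty\log\det(I+R_s^{1/2}BR_s^{1/2})\,ds.\tag{3}$$
The path $B^\theta$ runs from $0$ to $B$, with derivative $E^\theta$ almost everywhere. Thus $\partial_\theta\log\det(I+X)=g$, proving the identity.

Since $\theta Y\preceq X$, the matrix $(I+X)^{-1/2}\theta Y(I+X)^{-1/2}$ is a positive contraction. Its rank is at most $\operatorname{tr}E^\theta$. This proves the bound on $g$.

Next, $\|R_s\|\le1/(2s)$, so $0\preceq X\preceq\kappa I$ with $\kappa=K\theta/(2s)$. Using the Chebyshev polynomial $\mathsf T_t$, define
$$1-(1+x)\varphi_{s,\theta}(x)=\frac{\mathsf T_t(1-2x/\kappa)}{\mathsf T_t(1+2/\kappa)}.$$
Because $Y\succeq0$, we have $|\tilde g-g|\le g/\mathsf T_t(1+4s/(K\theta))$. Moreover,
$$\int_0^\infty\frac{du}{\mathsf T_t(1+u)}=\int_0^\infty\frac{\sinh v}{\cosh tv}\,dv\le\frac2{t^2-1}.$$
Integrate first in $s$, and then use $\int_0^\infty\operatorname{tr}E^\theta d\theta=\operatorname{tr}B\le L$. ∎

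### B.3 Proof of Theorem 3.3

**Upper bound.** Participants upload their means and traces, from which the server computes $C$. Rounding $C$ is harmless, since the Powers–Størmer inequality gives $|F(A,B)-F(A,B')|\le(\operatorname{tr}A\,\|B-B'\|_1)^{1/2}$.

Fix a small $\eta\in(0,1)$ and restrict the integral in Lemma 3.2 to
$$d^{-5}\le\theta\le d,\qquad \eta\theta\le s\le d^4.$$
The omitted parts of $\pi^{-1}\iint g$ are bounded as follows.

- For $\theta>d$, we have $E^\theta=0$.
- The region $s<\eta\theta$ contributes at most $\eta L$, by the bound on $g$.
- The region $s>d^4$ contributes at most $\int_{d^4}^\infty\operatorname{tr}(R_sB)\,ds\le L^2/d^4=o(L)$.
- For $\theta_0=d^{-5}$, we have $B^{\theta_0}\preceq K\theta_0I$. By (3), the region $\theta<\theta_0$ contributes at most $F(A,A+K\theta_0I)-\operatorname{tr}A\le\sqrt{K\theta_0dL}=o(L)$.

On the retained region, put $\bar R=2sR_s$, $\bar B=B^\theta/(K\theta)$ and $\bar E=E^\theta/K$. These are positive contractions. Their traces, and hence their squared Frobenius norms, are at most $2L/(\eta\theta)$. As $|\varphi_{s,\theta}|\le2$ on $[0,\kappa]$, there are public coefficients $c_j=O_t(1)$ with
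$$s\theta\,\tilde g=\frac{K\theta}{2}\sum_{j=0}^{t-1}c_j\operatorname{tr}\big((\bar R\bar B)^j\bar R\bar E\big).$$
Each product has between 2 and $2t$ factors. The server obtains measurements of $\bar B$ and $\bar E$ by adding measurements of their summands. Lemma 3.1 therefore estimates $s\theta\tilde g$ without bias, with second moment $O(L^2)$, from $O(d^{2-1/t})$ numbers per participant.

In the coordinates $(\log s,\log\theta)$, the region has area $O(\log^2d)$. By Chebyshev's inequality, $O(\log^4d)$ independent uniform samples estimate the integral within $\eta L$ with probability $2/3$. Finally, $M=\mu_l^T\mu_g+p_l^{-1/2}F(A,\Sigma_g)$. Taking $\eta$ small proves part 1.

**Lower bound.** We use two classical facts.

- There is $b>0$ such that $|x|$ has uniform distance at least $b/t$ on $[-1,1]$ from polynomials of degree at most $2t$ (Bernstein, 1914).
- If $h\in C[0,1]$ has distance $e>0$ from polynomials of degree at most $t$, Hahn–Banach duality gives two probability measures with equal first $t$ moments whose $h$-integrals differ by $2e$.

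Put $p=p_l$, $\gamma=b/(2t)$ and $\lambda=(1-p)\gamma^2/p$. For large $t$, we have $\lambda\le1$. With $n=\lfloor d/3\rfloor$, take zero means and
$$\Sigma_l=\lambda P\oplus(1-\lambda)I_n,\qquad\Sigma_k=Q\oplus0\quad(k\ne l),$$
padded with zeros. Then $L=N=n$, and
$$n^{\rm opt}=\sqrt p\,(1-\lambda)+\frac{(1-p)\gamma}{\sqrt p}\cdot\frac1n\sum_ih(w_i),\qquad h(w)=\sqrt{1-w+\gamma^2}.$$
The function $h(1-x^2)$ is within $\gamma$ of $|x|$. So $h$ has distance at least $\gamma$ from polynomials of degree at most $t$, and duality supplies measures with gap at least $2\gamma$.

Apply Lemma 5.1 with $\eta=\gamma/2$. The two promised ranges of $n^{\rm opt}$ are separated by at least $(1-p)\gamma^2/\sqrt p$. Estimating within one third of this gap decides the promise, which proves part 2. The final claim follows by taking $t$ of order $\varepsilon^{-1/2}$ in each part. ∎

### B.4 Proof of Proposition 4.1

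Let $\tau=d^{-3}$, take zero means, and set $l=1$. Participant 2 holds a symmetric binary matrix $Z$ with zero diagonal, and $\Sigma_2=\tau(I+Z/d)$. Given $i\ne j$, let $D$ be diagonal with entries $\tau$ at $i,j$ and 1 elsewhere. The server simulates $\Sigma_1=D$ and $\Sigma_3=2D-\tau I$. Then $\Sigma_g=D+\tau Z/(3d)$ and $L=\Theta(d)$.

If $Z_{ij}=1$, project onto coordinates $i,j$. The global covariance has eigenvalues $\tau(1\pm1/(3d))$, while every rescaled local covariance is scalar. Projection cannot increase Wasserstein distance, so $L\xi=\Omega(\tau/d^2)$ and $\xi=\Omega(d^{-6})$.

If $Z_{ij}=0$, put these coordinates last. Then
$$\Sigma_g=\begin{pmatrix}I+E_1&E_2\\E_2^T&\tau I\end{pmatrix}=GG^T,\qquad G=\begin{pmatrix}(I+E_1)^{1/2}&0\\E_2^T(I+E_1)^{-1/2}&(\tau I-E_2^T(I+E_1)^{-1}E_2)^{1/2}\end{pmatrix},$$
where $\|E_1\|_F,\|E_2\|_F\le\tau$. Thus $L\xi\le\|G-D^{1/2}\|_F^2=O(\tau^2)$, and $\xi=O(d^{-7})$.

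The estimate therefore recovers $Z_{ij}$. Recovering a receiver-chosen bit of an $m$-bit string takes $\Omega(m)$ one-way communication (Kremer, Nisan & Ron, 1999). ∎

### B.5 Proof of Lemma 4.2

**The identity.** Put $a=A/s$, $b=B/s$, $z=1-y^2$ and $x=\sqrt z$. The sines of the principal angles are the singular values of
$$(I+a^2)^{-1/2}(a-b)(I+b^2)^{-1/2}.\tag{4}$$
The unitaries $u=(I+ia)(I-ia)^{-1}$ and $v=(I+ib)(I-ib)^{-1}$ satisfy
$$\tfrac{u-v}2=(I-ia)^{-1}i(a-b)(I-ib)^{-1},\qquad \tfrac{u+v}2=(I-ia)^{-1}(I+ab)(I-ib)^{-1}.$$
Consequently, if $v^{-1}u$ has eigenvalues $e^{i\phi_j}$, the sines are $|\sin(\phi_j/2)|$. It follows that
$$\det(I-zS_s)=\Big|\det\Big(\frac{u+v}2+y\frac{u-v}2\Big)\Big|^2=\frac{|\det(I+ab+iy(a-b))|^2}{\det(I+a^2)\det(I+b^2)}.$$

Let
$$D=A\oplus B,\qquad J=\begin{pmatrix}yI&xI\\xI&-yI\end{pmatrix},\qquad Z_y=D^{1/2}JD^{1/2}.$$
Since $J^2=I$, a block determinant gives
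$$|\det(I+iZ_y/s)|=|\det(J+iD/s)|=|\det(I+ab+iy(a-b))|.$$
Hence $\det(I-zS_s)=\det(I+Z_y^2/s^2)/\det(I+D^2/s^2)$. By (2),
$$\mathcal I(\ell_z)=\operatorname{tr}D-\|Z_y\|_1.\tag{5}$$
As $\|Z_0\|_1=2F(A,B)$, the identity follows.

**The inequality.** By (5), we must show $\|Z_y\|_1\le y\operatorname{tr}D+2(1-y)F(A,B)$. By continuity, assume $A,B\succ0$. The matrix $T=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$ satisfies $\operatorname{tr}(AT)=\operatorname{tr}(BT^{-1})=F(A,B)$.

For an eigenvalue $\tau$ of $T$, define $r_1,r_2\ge0$ by
$$r_1^2=(1-y)(1-y+2y\tau),\qquad r_2^2=(1-y)(1-y+2y/\tau).$$
Cauchy–Schwarz gives $r_1r_2\ge1-y^2$, so $r_1+r_2\ge2x$. We can therefore choose $\gamma(\tau)$ with $|\gamma(\tau)-x|\le r_1$ and $|\gamma(\tau)+x|\le r_2$. Set
$$G=\begin{pmatrix}yI+(1-y)T&\gamma(T)\\\gamma(T)&yI+(1-y)T^{-1}\end{pmatrix}.$$
In an eigenbasis of $T$, the matrices $G-J$ and $G+J$ split into $2\times2$ blocks. Their diagonal entries are nonnegative, with products $r_1^2$ and $r_2^2$ respectively. Thus $G\succeq\pm J$, and $D^{1/2}GD^{1/2}\succeq\pm Z_y$. Taking traces in an eigenbasis of $Z_y$ gives $\|Z_y\|_1\le\operatorname{tr}(DG)$, which is the required bound. ∎

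### B.6 Proof of Lemma 4.3

Put $y=1/(t+1)$, $z=1-y^2$ and $R(w)=y^2\mathsf U_t(\sqrt w)^2$, where $\mathsf U_t(\cos\phi)=\sin((t+1)\phi)/\sin\phi$. Then $R$ is a polynomial of degree $t$ with $R(1)=1$. On $[0,1]$, we have $0\le R\le1$ and $(1-w)R\le y^2$, so $(1-zw)R\le2y^2$.

The polynomial $\varphi(w)=\int_0^w\frac{1-R(v)}{1-v}dv$ satisfies
$$0\le\ell_1(w)-\varphi(w)\le\int_0^w\frac{2y^2\,dv}{(1-v)(1-zv)}=2(\ell_1(w)-\ell_z(w)).$$
Lemma 4.2 gives $(1-2y)W^2\le\mathcal I(\varphi)\le W^2$.

For $t=2$, take $\varphi=w+w^2/2$ instead. Power series and $\frac95\log\frac94<\frac32$ give $\frac95\ell_{5/9}\le\varphi\le\ell_1$. Now use Lemma 4.2 with $y=2/3$. ∎

### B.7 Proof of Theorem 4.4

Each party rescales its Gaussian to unit second moment, which leaves $\xi$ unchanged. If $\omega$ is the resulting squared distance, then $M=1-\omega/2$. Thus $\xi=\psi(\omega)$, where $\psi(\omega)=\omega-\omega^2/4$ for $\omega\le2$ and $\psi=1$ thereafter. This function is concave, nondecreasing and 1-Lipschitz, with $\psi(0)=0$. So a factor-$\alpha$ estimate of $\omega$ gives one of $\xi$.

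**Upper bounds.** A constant number of random sign measurements estimates a squared Euclidean distance to any fixed relative accuracy (Alon, Matias & Szegedy, 1996). Applied to $(\mu,\Sigma^{1/2})$, this proves the first row by (1).

For the other upper bounds, upload the mean. Let $A,B$ be the normalized covariances and take $\varphi$ from Lemma 4.3. By (4), $\operatorname{tr}S_s\le d\min(1,s^{-2})$. Restricting $\mathcal I(\varphi)$ to $[d^{-12},d^{12}]$ therefore changes it by $O(d^{-11})$.

Put $\Delta_s=Q_s-P_s$. This is a contraction with $\|\Delta_s\|_F^2=2\operatorname{tr}S_s$, and $\operatorname{tr}S_s^j=\operatorname{tr}(Q_s\Delta_s)^j$. The server can measure $\Delta_s$ from measurements of $P_s$. Use Lemma 3.1 for $j\ge2$, and $\frac12\langle G,\Delta_s\rangle^2$ with a random sign matrix $G$ for $j=1$. This estimates $\operatorname{tr}\varphi(S_s)$ without bias, with second moment $O((\operatorname{tr}S_s)^2)$, from $O(d^{2-2/t})$ numbers.

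For orthonormal eigenpairs $(a_i,u_i)$ of $A$ and $(b_j,v_j)$ of $B$, equations (4) and (1) give
$$s\operatorname{tr}S_s=\sum_{i,j}\langle u_i,v_j\rangle^2\frac{s^3(a_i-b_j)^2}{(s^2+a_i^2)(s^2+b_j^2)}\le2\|A^{1/2}-B^{1/2}\|_F^2\le4W^2.$$
Here we used $s^3(a_i+b_j)\le(s^2+a_i^2)(s^2+b_j^2)$.

Hence $O(\log^2d)$ uniform samples of $\log s$ estimate $\mathcal I(\varphi)$ within $\eta W^2+O(d^{-11})$, for any fixed $\eta>0$. Add the squared distance of the means and an $O(d^{-11})$ offset, then rescale by the appropriate constant. Lemma 4.3 gives the third and fourth rows.

**Lower bounds.** Let $h(w)=1-\sqrt{1-w}$. Take covariances $P,Q$ and a common mean of squared norm $\Lambda n$. After normalization,
$$\omega=\frac2{\Lambda+1}\cdot\frac1n\sum_ih(w_i),\qquad \Big(1-\frac1{2\Lambda}\Big)\omega\le\xi\le\omega.$$
By Lemma 5.1, with $\Lambda$ large and $\eta$ small, it suffices to find measures with matching moments and $\int h\,d\nu_1>\alpha\int h\,d\nu_0$.

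For $t=1$, take $\nu_0=\delta_\tau$ and $\nu_1=(1-\tau)\delta_0+\tau\delta_1$. The ratio of integrals is $1+\sqrt{1-\tau}$, which tends to 2 as $\tau\to0$. For general $t$, the two facts in B.3 give a gap of at least $2b/t$. Since $0\le h\le1$, the last row follows. ∎

## C Detailed Analysis of the Hard Instances

We prove Lemma 5.1 in four steps. Fix $q\ge2$. Let $U_1,\dots,U_q,V_0,\dots,V_{q-1}$ be independent Haar orthogonal matrices, and put
$$\Pi=U_qV_{q-1}U_{q-1}\cdots V_1U_1V_0,\qquad V=(V_0,\dots,V_{q-1}).$$
Let the message $\mathsf m$ be a function of $U=(U_1,\dots,U_q)$ with at most $e^c$ values. Logarithms are natural.

### C.1 One Column

**Claim.** *In dimension $n$, with $c=\delta n^{2-2/q}$ and fixed $0<\delta\le1$,*
$$I(\mathsf m;\Pi e_1\mid V)\le\frac{(4e\delta)^q+o(1)}n,\tag{6}$$
*uniformly over the message function.*

Let $\rho_k$ be the absolutely irreducible representation of $O(n)$ on degree-$k$ spherical harmonics. Write $\chi_k$ for its character. Its dimension satisfies
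$$D_k\ge(n/k)^k,\qquad D_k\ge\binom{n+k-2}k.$$
Condition on $\mathsf m=a$, an event of probability $\pi_a$, and let $U,U'$ be independent samples from this conditional law. Define
$$T_{a,k}=\mathbb E\Big[\bigotimes_j\rho_k(U_j)\,\Big|\,a\Big],\qquad \|T_{a,k}\|_F^2=\mathbb E\Big[\prod_j\chi_k(U_j'^TU_j)\,\Big|\,a\Big].$$
By Parseval, the $\chi^2$ divergence from uniform of $\Pi e_1$ given $(a,V)$ is $\sum_{k\ge1}D_k\mathbb E\langle\rho_k(\Pi)\zeta_k,\rho_k(\Pi')\zeta_k\rangle$. Here $\zeta_k$ is the unit zonal harmonic at $e_1$, and $\Pi'$ is formed from $U'$ and the same $V$.

Average successively over $V_{q-1},\dots,V_0$, using $\mathbb E\rho_k(V_j^TgV_j)=\chi_k(g)I/D_k$. Since relative entropy is at most $\chi^2$ divergence,
$$I(\mathsf m;\Pi e_1\mid V)\le\sum_{k\ge1}D_k^{1-q}\Gamma_k,\qquad\Gamma_k=\sum_a\pi_a\|T_{a,k}\|_F^2.\tag{7}$$

**First estimate.** For real $p\ge2$,
$$\Gamma_k\le e^{2c/p}(4pk/n)^{kq}.\tag{8}$$
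To prove this, realize $\rho_k$ on traceless symmetric tensors and extend $T=T_{a,k}$ by zero. Put $f(G_1,\dots,G_q)=\langle T,\bigotimes_jG_j^{\otimes k}\rangle$. Give the $G_j$ independent $\mathcal N(0,1/n)$ entries. In their polar decompositions $G_j=U_jS_j$, the $U_j$ are Haar and independent of the conjugation-invariant $S_j$.

By Schur's lemma, the compression of $\mathbb ES_j^{\otimes k}$ to traceless symmetric tensors is a scalar $\kappa$. Evaluate it on $v^{\otimes k}$ with $v=(e_1+ie_2)/\sqrt2$:
$$\kappa=\mathbb E(v^*S_jv)^k\ge(\mathbb E\operatorname{tr}S_j/n)^k\ge2^{-k}.$$
The last step is Hölder's inequality, with $\mathbb E\operatorname{tr}S_j^2/n=1$ and $\mathbb E\operatorname{tr}S_j^4/n\le3$. We also have $\mathbb E[f(G)\mid U]=\kappa^qf(U)$.

In Wick's formula for $\mathbb Ef(G)^2$, pairings within one copy of $f$ vanish by tracelessness. Symmetry then gives $\mathbb Ef(G)^2=(k!/n^k)^q\|T\|_F^2$. Gaussian hypercontractivity states that $\|f(G)\|_p\le(p-1)^{kq/2}\|f(G)\|_2$. Together with conditional Jensen, it yields
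$$\|f(U)\|_p\le(4pk/n)^{kq/2}\|T\|_F.$$
Finally, $\|T\|_F^2=\mathbb E[f(U)\mid a]\le\pi_a^{-1/p}\|f(U)\|_p$ and $\sum_a\pi_a^{1-2/p}\le e^{2c/p}$. These prove (8).

**Second estimate.** For even $p\ge2$ and $s=p+1$,
$$\Gamma_k\le e^{c/p}\min\big\{(e(1+s/k))^k,\ (e(1+k/s))^s\big\}^{q/2}.\tag{9}$$
Indeed, Hölder's inequality for fixed $U'$, followed by averaging over $a$, gives $\Gamma_k\le e^{c/p}\|\chi_k\|_p^q$. The moment $\mathbb E\chi_k^p$ is the dimension of the invariant subspace of $\rho_k^{\otimes p}$. By the first fundamental theorem of invariant theory, $O(n)$-invariant polynomials in $p$ vectors are polynomials in their $ps/2$ inner products. The relevant degree in these variables is $pk/2$. Hence $\mathbb E\chi_k^p\le\binom{p(k+s)/2}{pk/2}$, and the standard binomial bounds give (9).

**Summation.** Note that $c\ge\delta n$, $\sqrt c=o(n)$ and $c^q=\delta^qn^{2q-2}$. Split (7) into three ranges.

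*Range $k\le\log n$.* Take $p=c/k$ in (8). The $k$th term is at most $((4e\delta)^qk^{q-1}/n)^k$. These bounds sum to $((4e\delta)^q+o(1))/n$.

*Range $\log n<k\le\sqrt c$.* In (9), take the least even $p\ge c/k$. Then $k+s\le3c/k$, and the $k$th term is at most $(e(3e\delta)^{q/2}/k)^k$. The sum is $o(1/n)$.

*Range $k>\sqrt c$.* Take the least even $p\ge\sqrt c$. Then $s\le2k$ and $s=o(n)$. By (9), $\Gamma_k\le G^{q-1}$ with $\log G=2s+s\log(1+k/s)$. We claim $G\le D_k^{1/2}$ for large $n$.

If $k\le e^{-10}n$, then $\log G\le5k$ and $\log D_k\ge10k$. Otherwise,
$$\log G\le2s+s\log(n/s)+s\log(1+k/n)=o(n)\log(1+k/n),$$
while $\log D_k\ge(n-2)\log(1+k/n)$. Thus each term is at most $D_k^{-1/2}\le\binom{k+10}{10}^{-1/2}=O(k^{-5})$. The sum is $O(c^{-2})=o(1/n)$. This proves (6).

### C.2 Half of the Columns

In dimension $2m$, with $c=\delta m^{2-2/q}$, we show that
$$\iota:=I(\mathsf m;\Pi e_1,\dots,\Pi e_m\mid V)\le(4e\delta)^q+o(1).\tag{10}$$
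For $0\le i<m$, let $\mathcal F_i$ record all intermediate vectors $V_0e_j,U_1V_0e_j,\dots,\Pi e_j$ with $j\le i$. It specifies an input frame and an output frame for each factor of $\Pi$. Each input frame depends only on earlier factors. Hence, given $\mathcal F_i$, the restrictions of the factors to the orthogonal complements are independent Haar matrices of order $2m-i$, in bases chosen from $\mathcal F_i$.

In particular, given $(V,\mathcal F_i)$, the vector $\Pi e_{i+1}$ is uniform on the sphere orthogonal to the previous columns. This is also its law given only $(V,\Pi e_1,\dots,\Pi e_i)$. Therefore
$$I(\mathsf m;\Pi e_{i+1}\mid V,\Pi e_1,\dots,\Pi e_i)\le I(\mathsf m;\Pi e_{i+1}\mid V,\mathcal F_i).$$
For fixed $\mathcal F_i$, the message is a function of the restricted $U_j$. Apply (6) in dimension $2m-i\ge m$, and sum over $i$ to obtain (10).

### C.3 One Change of Spectrum

For $X,Y\in O(n)$, let $P,Q$ project onto the graphs of $X,Y^T$. Their principal cosines are the singular values of $(I+YX)/2$. So $w_i=\sin^2(\phi_i/2)$, where $e^{i\phi_i}$ are the eigenvalues of $YX$.

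Fix a protocol. Run it on the projections associated with $(O_1XO_2,\,O_2^TYO_1^T)$, for independent Haar $O_1,O_2$. Its probability of output 1 depends only on the conjugacy class of $YX$, and hence only on the spectrum. Denote this probability by $\operatorname{acc}(YX)$, averaging also over the argument when it is random.

For $z\in O(m)$, let $[z]_q$ be the block-cyclic matrix with $q$ blocks $I,\dots,I,z$. Its spectrum consists of all $q$th roots of the eigenvalues of $z$. Let $H$ be Haar in $O(m)$, and let $Z$ be any independent orthogonal matrix filling the remaining dimensions. If the protocol has at most $\exp(\delta m^{2-2/q})$ messages, then for all $z,z'\in O(m)$,
$$\big|\operatorname{acc}(Z\oplus[z]_q\oplus[H]_q)-\operatorname{acc}(Z\oplus[z']_q\oplus[H]_q)\big|\le\sqrt{2(4e\delta)^q}+o(1).\tag{11}$$

To see this, take the matrices of C.2 and an independent $H$. Put
$$\tilde\Pi=\Pi(I_m\oplus H^T),\qquad V_q=V_0(z\oplus I_m)\tilde\Pi^T.$$
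Then $V_qU_q\cdots V_1U_1=V_0(z\oplus H)V_0^T$. Let $X=Z\oplus\operatorname{diag}(U_1,\dots,U_q)$. Let $Y$ be the identity on the summand of $Z$, and let it map block $j$ to block $j+1$ cyclically by $V_j$. The product $YX$ has the spectrum in the first term of (11).

Condition on $Z,O_1,O_2$ and the protocol's coins. The message is now a function of $U$. Given $(\mathsf m,V)$ and the first $m$ columns of $\Pi$, the matrix $\tilde\Pi$ is a uniform completion of these columns. By Pinsker's inequality, $(\mathsf m,V,V_q)$ is within total variation $\sqrt{\iota/2}$ of the law in which $V_q$ is Haar and independent of $(\mathsf m,V)$. That law does not depend on $z$. The triangle inequality and (10) give (11).

### C.4 Proof of Lemma 5.1

Lift $\nu_0,\nu_1$ to even measures on the circle through $w=\sin^2(\phi/2)$. Their Fourier coefficients agree through order $t$. Convolve them with a Fejér kernel of large degree $J$. The resulting densities $f_0,f_1$ are even and nonnegative, and
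$$f_1-f_0=\sum_{q=t+1}^Ja_q\cos q\phi.$$

Take an equally spaced grid containing 0, with size a large multiple of $2\cdot J!$. For a large integer $\Lambda$, define on this grid
$$b_q=\Lambda a_q\cos q\phi\ \text{ rounded toward zero},\qquad x_0=\lceil\Lambda f_0\rceil+J,\qquad x_1=x_0+\sum_qb_q.$$
Both $x_0$ and $x_1$ are even, nonnegative and integer-valued. Their totals agree, since translation by $\pi/q$ negates $b_q$. Choose the parameters so that the normalized $x_a$ integrates $h(\sin^2(\phi/2))$ to within $\eta/2$ of $\int h\,d\nu_a$.

Every even multiset of angles is the spectrum of a real orthogonal matrix. The positive and negative parts $b_q^\pm$ are even, have period $2\pi/q$, and have equal totals. They are therefore the spectra of $[z_q^\pm]_q$, for orthogonal matrices $z_q^\pm$ of a common order $m_q$. Omit any $q$ with $b_q=0$.

Fix a large integer $R$. For $0\le i\le R$ and an integer $\ell$, form an orthogonal matrix $C_i$ of order $n$ as the direct sum of:

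- a matrix with spectrum $\ell\big((R-i)x_0+ix_1+\sum_qb_q^-\big)$;
- the matrices $[H_q]_q$, for independent Haar $H_q\in O(\ell m_q)$;
- an identity matrix.

Take $\ell$ as large as possible. Then $\ell=\Theta(n)$ and the identity has bounded order. For $R$ and then $n$ large, $C_0$ and $C_R$ always satisfy the promises for $a=0$ and $a=1$ respectively. Indeed, all parts other than $\ell Rx_a$ occupy a fraction $O(1/R)+o(1)$ of the dimension.

We pass from $C_i$ to $C_{i+1}$ by replacing $\ell b_q^-$ with $\ell b_q^+$, once for each $q$. Every replacement is an instance of (11), with $m=\ell m_q=\Theta(n)$ and $q\ge t+1$. There are at most $RJ$ replacements, a number independent of $n$.

Consequently, for a sufficiently small constant $\delta'>0$ and large $n$, every protocol with at most $\delta'n^{2-2/(t+1)}$ bits satisfies
$$|\operatorname{acc}(C_R)-\operatorname{acc}(C_0)|<1/3.$$
A correct protocol has difference at least $1/3$. ∎
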